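\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\regret}{\mathrm{Reg}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\hVar}{\hat{\mathbb{V}}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\CB}{\mathit{CB}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sd}{\mathrm{sd}}

\title{A Short Proof of the Bernstein Regret Bound in Factored MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of optimistic value iteration in episodic factored Markov decision processes is revisited. \citet{chen} showed that their algorithm FMDP-BF has regret $\tilde{\mathcal O}(\sqrt{J^RT}+\sqrt{nHJ^PT})$ over $T$ steps, where $H$ is the horizon, $n$ is the number of transition factors, and $J^R,J^P$ bound the sizes of the reward and transition scopes. We give a short proof of this theorem, in its refined factor-by-factor form and for the unmodified algorithm. The proof rests on a one-step inequality for a single nonnegative potential, in which the variance in the bonus cancels instead of being summed. It also saves a factor $\sqrt{\log T}$ in the reward term and makes the lower-order term explicit.
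\end{abstract}

\section{Introduction}

An agent that learns to control an unknown Markov decision process (MDP) has to pay for exploration, and regret measures the price. Without structure, the best possible regret over $T$ steps is about $\sqrt{HSAT}$ for $S$ states, $A$ actions and horizon $H$ \citep{azar}. This is of little use when the state has many components, because $S$ is then exponentially large.

In a factored MDP (FMDP), each component of the next state and of the reward depends on only a few coordinates of the current state and action. The main theorem of \citet{chen} says that, for their algorithm FMDP-BF, the product $SA$ can then be replaced by the total size of these local scopes. Its proof uses more than twenty lemmas. Most of them compare the variances of four value functions under two transition kernels, or sum the errors that such comparisons leave behind.

In this work, we show that the comparisons can be avoided. Let $\oV$ and $\uV$ be the upper and lower estimates computed by the algorithm, and let $V^*$ be the optimal value. We follow the potential
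\[
\Psi=(\oV-V^*)+(\oV-\uV)+\lambda\oV^2 ,
\]
where $\lambda$ is a small parameter used only in the analysis. One backup under the \emph{empirical} kernel produces a negative variance from the quadratic term, and this cancels the variance in the bonus. Since $\Psi\ge0$, one triangle inequality then replaces the empirical kernel by the true one. What remains is controlled by visit counts alone.

The paper makes three contributions.
\begin{enumerate}
\item We prove the regret theorem of \citet{chen} from five short lemmas, keeping every constant in the bonus. The only outside tools are the empirical Bernstein inequality and textbook facts about relative entropy.
\item We obtain a slightly sharper bound, with an explicit lower-order term that is polylogarithmic in $T$.
\item We show that the bound survives when the lower estimate $\uV$ is removed from the algorithm.
\end{enumerate}

\section{Preliminaries}

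An episodic MDP has finite state and action sets $\mathcal S,\mathcal A$ of sizes $S,A$, a horizon $H$, a transition kernel $\PP$, and random rewards in $[0,1]$ with mean $\bar R$. We write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$ and $\PP f(x)=\sum_{y}\PP(y\mid x)f(y)$. The optimal values satisfy $V^*_{H+1}=0$, $Q^*_h=\bar R+\PP V^*_{h+1}$ and $V_h^*(s)=\max_aQ_h^*(s,a)$. The value of a policy $\pi$ is $V_h^\pi$, and the gap of a pair is $\Delta_h(s,a)=V^*_h(s)-Q_h^*(s,a)\ge0$.

In episode $k\in[K]$ the agent follows a policy $\pi_k$ from an arbitrary state $s_{k,1}$ and visits the pairs $x_{k,1},\dots,x_{k,H}$. The number of steps is $T=KH$, and
\[
\regret(K)=\sum_{k=1}^K\big[V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big].
\]

\subsection{Factored MDPs}

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ and $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$. For $Z\subseteq[d]$, let $x[Z]\in\mathcal X[Z]$ be the restriction of $x$ to the coordinates in $Z$. An FMDP comes with known scopes $Z_1^P,\dots,Z_n^P$ and $Z_1^R,\dots,Z_m^R$. Its kernel is
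\[
\PP(y\mid x)=\prod_{i=1}^n\PP_i\big(y_i\mid x[Z_i^P]\big).
\]
Its reward is $\frac1m\sum_{i=1}^m r_i$, where each $r_i\in[0,1]$ is observed and has a law determined by $x[Z_i^R]$. Put
\[
X_i^P=|\mathcal X[Z_i^P]|,\qquad X_i^R=|\mathcal X[Z_i^R]|,\qquad X^P=\sum_{i=1}^nX_i^P,\qquad \Gamma=\max_i|\mathcal S_i| .
\]
For a confidence level $\delta\in(0,1)$, put $L=\log(18nTSA/\delta)$ and $L_i^R=\log(18mTX_i^R/\delta)$.

\section{Related Work}

\paragraph{Exploration in Tabular MDPs}
Bernstein bonuses and recursions that lose a factor $1+1/H$ per step appear in \citet{azar}. Paired upper and lower estimates are used by \citet{zanette} and \citet{dann}. We borrow three later ideas. Our optimism step is a form of the monotonicity argument of \citet{zhang}, who also bound variances by telescoping squared values. The quadratic term with a free parameter $\lambda$ is closest to the analysis of \citet{lee}, whose tabular algorithm has no variance in its bonus. Moving nonnegative functions between the empirical and true kernels by a relative entropy bound follows \citet{menard}; the Hellinger form of this step is in \citet[Lemma A.11]{foster}. Recently, \citet{zamir} removed the logarithms from the leading term of the tabular expected regret with a different bonus. These works do not analyze FMDP-BF.

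\paragraph{Factored MDPs}
\citet{osband} gave $\sqrt T$ regret bounds for episodic FMDPs. \citet{tian} obtained the transition term $\tilde{\mathcal O}(\sum_i\sqrt{HX_i^PT})$, and \citet{chen} concurrently obtained the smaller $\tilde{\mathcal O}(\sqrt{HX^PT})$. We know of no other proof of the latter result. Both papers telescope the error of a product kernel over its factors and then bound products of pairs of errors. We keep the telescoping and do not need the second step. From \citet{chen} we also take the splitting of a one-step variance over factors, which is what saves the factor $\sqrt n$, and the device of conditioning on the earlier coordinates of the next state. \citet{lu} proves a Bernstein inequality for products of empirical rows in a generative model with sample sizes fixed in advance. Average-reward FMDPs are treated by \citet{xu} and \citet{talebi}.

\section{Main Results}

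This section recalls FMDP-BF, states the one-step inequality, and gives the regret bound. The remaining proofs are in Appendices~\ref{app:events} and~\ref{app:proof}.

We fix an episode $k$ and a pair $x$, and usually omit them from the notation. Let $N_i$ and $M_i$ be the numbers of visits to $x[Z_i^P]$ and $x[Z_i^R]$ in earlier episodes. These visits give the empirical distribution $\hP_i$ on $\mathcal S_i$, and the empirical mean $\hat R_i$ and variance $\hat\sigma^2_{R,i}$ of $r_i$ (normalized by $M_i$). Set $\hP=\prod_i\hP_i$ and $\hat R=\frac1m\sum_i\hat R_i$, and
\[
\alpha_i=\sqrt{L/N_i},\qquad \varepsilon_i=2\sqrt{|\mathcal S_i|}\,\alpha_i,\qquad
\rho=\sum_{i=1}^n\alpha_i^2,\qquad \varepsilon=\Big(\sum_{i=1}^n\varepsilon_i^2\Big)^{1/2}.
\]
We will use the following relations without comment:
\[
2\alpha_i\le2\sqrt\rho\le\varepsilon\le2\sqrt{\Gamma\rho},\qquad \sum_i\alpha_i\le\sqrt{n\rho}.
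\]

\subsection{Variance of Factored Transitions}

Let $\hE$ and $\hVar$ be the expectation and variance for $y\sim\hP$. For $f:\mathcal S\to\mathbb R$, define
\[
f^{(i)}=\hE[f(y)\mid y_1,\dots,y_i],\qquad
\hat\sigma_i^2(f)=\hE\big[(f^{(i)}-f^{(i-1)})^2\big],\qquad
\beta(f)=2\sum_{i=1}^n\alpha_i\hat\sigma_i(f).
\]
Thus $\hat\sigma_i^2(f)$ is the variance of $f^{(i)}$ in $y_i$, averaged over $y_1,\dots,y_{i-1}$. It is the quantity $\hat\sigma^2_{P,k,i}$ of \citet{chen}.

\begin{lemma}\label{lem:var}
The map $\beta$ is a seminorm, and $\beta(f)\le2\sqrt{\rho\,\hVar(f)}$.
\end{lemma}
\begin{proof}
Each $\hat\sigma_i(f)$ is the $L^2$ norm of a linear image of $f$. The martingale increments $f^{(i)}-f^{(i-1)}$ are orthogonal, so $\sum_i\hat\sigma_i^2(f)=\hVar(f)$. Now apply Cauchy--Schwarz.
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{alg} is FMDP-BF. Write $W_h=\oV_h-\uV_h$. In our notation, the bonus at step $h$ given in Appendix~C of \citet{chen} is
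\begin{equation}\label{eq:bonus}
\CB=\CB^R+\beta(\oV_{h+1})+\sum_{i=1}^n\alpha_i\sqrt{2u_i}+\eta ,
\end{equation}
where $u_i=\hE\big[(W_{h+1}^{(i)})^2\big]$, $\eta=\sum_i\eta_i$, and
\begin{align*}
\CB^R&=\frac1m\sum_{i=1}^m\Bigg(\sqrt{\frac{2\hat\sigma_{R,i}^2L_i^R}{M_i}}+\frac{8L_i^R}{3M_i}\Bigg),\\
\eta_i&=4H\alpha_i\sum_{j=1}^n\Big(\sqrt{\varepsilon_j}+\frac{\varepsilon_j}{\sqrt3}\Big)+H\phi_i\sum_{j=1}^n\phi_j,
\qquad \phi_j=\varepsilon_j+\frac{\varepsilon_j^2}{3}.
\end{align*}
A zero count in a denominator makes the bonus $+\infty$, so the upper and lower backups at such a pair are $H$ and $0$.

\begin{algorithm}[ht]
\caption{FMDP-BF \citep{chen}}\label{alg}
\begin{algorithmic}
\For{$k=1,\dots,K$}
\State Compute $\hat R$ and $\hP$ from the earlier episodes, and let $\oV_{H+1}=\uV_{H+1}=0$.
\For{$h=H,\dots,1$ and $s\in\mathcal S$}
\State $\oQ_h(s,a)=\min\{H,\ (\hat R+\CB+\hP\oV_{h+1})(s,a)\}$ for every $a$
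\State Choose $\pi_{k,h}(s)\in\arg\max_a\oQ_h(s,a)$ and let $x=(s,\pi_{k,h}(s))$.
\State $\oV_h(s)=\oQ_h(x)$ and $\uV_h(s)=\max\{0,\ (\hat R-\CB+\hP\uV_{h+1})(x)\}$
\EndFor
\State Play $\pi_k$ for one episode.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Potential}

Fix $0<\lambda\le1/(n^3H^2\Gamma)$. In each episode define
\[
D_h=\oV_h-V_h^*,\qquad \Psi_h=D_h+W_h+\lambda\oV_h^2,\qquad
c(x)=\min\Big\{3H,\ 3\lambda H+6\CB^R+\frac{416\rho}{\lambda}\Big\}.
\]
The next lemma says that the gap of each action played is paid for by the potential, up to the cost $c$. No value function appears in $c$.

\begin{lemma}\label{lem:drift}
(One-step inequality) Let $T\ge9$. With probability at least $1-\delta/2$, for all $k,h,s$ and $x=(s,\pi_{k,h}(s))$, we have $\Psi_h(s)\ge0$ and
\[
\Delta_h(x)+\Psi_h(s)\le\Big(1+\frac1H\Big)\PP\Psi_{h+1}(x)+c(x).
\]
\end{lemma}

\subsection{Regret}

Summing the costs and choosing $\lambda$ gives the main result.

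\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every FMDP, every $K$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ the regret of Algorithm~\ref{alg} is at most
\[
C\Bigg(\frac1m\sum_{i=1}^m\sqrt{X_i^RTL_i^R}+\sqrt{\sum_{i=1}^nHX_i^PTL\log T}
+H^2\Big(n^3\Gamma X^PL+\sum_{i=1}^mX_i^RL_i^R\Big)\log T\Bigg).
\]
\end{theorem}

This contains Theorem~6 of \citet{chen}, whose first term has an extra factor $\sqrt{\log T}$. Their Theorem~2 follows on bounding $X_i^R\le J^R$ and $X_i^P\le J^P$. In both of their statements, $\mathcal O$ suppresses terms of lower order in $T$, some of order $T^{1/4}$ (their Appendices F.6 and F.7). Our third term takes the place of these. It is polynomial in the factored parameters, and $S$ and $A$ enter it only through $L$.

The table shows what becomes of each part of the original proof.
\begin{center}
\begin{tabular}{ll}
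\hline
In \citet{chen} & Here\\
\hline
Second-order expansion of the product kernel (Lemma E.1) & one telescoping sum\\
Bellman equation for the variance of the return (Theorem 1) & Lemma~\ref{lem:var} and the term $\lambda\oV^2$\\
Good sets and occupancy sums (Lemmas F.2--F.5) & Markov's inequality and counting\\
Variance comparisons (Lemmas F.6--F.8) & not needed\\
Pessimism, $\uV\le V^*$ (Lemma F.11) & not needed\\
Four regret terms and the widths $\oV-\uV$ (Lemmas F.13--F.20) & Lemma~\ref{lem:drift}\\
\hline
\end{tabular}
\end{center}

The only property of $u_i$ that our proof uses is $0\le u_i\le H\hP W_{h+1}$. This remains true for $u_i=0$, which gives the following.

\begin{corollary}
Theorem~\ref{thm:main} also holds if the terms $\alpha_i\sqrt{2u_i}$ are deleted from \eqref{eq:bonus}. The algorithm then does not need to compute $\uV$.
\end{corollary}

\section{Conclusion}

The regret bound of FMDP-BF follows from optimism, one inequality for a potential, and a count of visits. We have not tried to optimize the lower-order term. The argument does not address the gap of $\sqrt n$ between the upper and lower bounds of \citet{chen}.

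\appendix

\section{Notations}

We assume $T\ge9$, since otherwise $\regret(K)\le8$ and Theorem~\ref{thm:main} is trivial. Then $L\ge5$ and $L_i^R\ge5$. We write $y_{<i}=(y_1,\dots,y_{i-1})$ and $\PP_{>i}=\prod_{j>i}\PP_j$, and similarly for other ranges and for $\hP$. The standard deviation under $\hP_i$ is $\sd_i$.

A pair $x$ is \emph{known} in an episode if all its counts $N_i,M_i$ are positive and $\varepsilon\le1$. At any other pair,
\begin{equation}\label{eq:unknown}
\oQ_h(x)=H\qquad\text{and}\qquad c(x)=3H .
\end{equation}
This is clear if a count is zero. If $\varepsilon>1$, it follows from $\eta\ge H\varepsilon^2>H$ and $4\rho/\lambda\ge n^3H^2\varepsilon^2>H$.

\section{High Probability Events}\label{app:events}

We use three standard facts.

\paragraph{Empirical Bernstein inequality.}
Let $\hat\mu$ and $\hat v$ be the empirical mean and variance (normalized by $N$) of $N\ge2$ i.i.d.\ variables in $[0,1]$ with mean $\mu$. Theorem~4 of \citet{maurer}, applied to both tails, gives $|\hat\mu-\mu|\le\sqrt{2\hat v\ell/(N-1)}+7\ell/(3(N-1))$ with probability at least $1-4e^{-\ell}$. For $\ell\ge5$ and every $N\ge1$ we therefore have, with the same probability,
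\begin{equation}\label{eq:eb}
|\hat\mu-\mu|\le\sqrt{\frac{2\hat v\ell}{N}}+\frac{8\ell}{3N}.
\end{equation}
Indeed, the right side exceeds $1$ if $N\le13$. If $N\ge14$, use $\hat v\le\frac14$ and $\frac1{\sqrt{N-1}}-\frac1{\sqrt N}\le\frac1{N\sqrt{N-1}}$. The coefficient of $\ell/N$ is then at most $\frac73\cdot\frac{14}{13}+\frac1{\sqrt{130}}<\frac83$.

\paragraph{Method of types.}
If $\hat p$ is the empirical distribution of $N$ i.i.d.\ draws from a distribution $p$ on $r$ points, then $\Pr[\KL(\hat p\|p)>t]\le(N+1)^re^{-Nt}$ \citep[Theorem 11.2.1]{cover}.

\paragraph{Comparison of divergences.}
Relative entropy is additive over product measures. Both the total variation distance $\frac12\|p-q\|_1$ and the Hellinger distance $\|\sqrt p-\sqrt q\|_2$ are at most $\sqrt{\KL(p\|q)}$ \citep[Section 2.4]{tsybakov}.

\medskip
For each $h$, $x$, $i$ and prefix $y_{<i}$, define the nonrandom function $g_i:\mathcal S_i\to[0,H]$ by
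\begin{equation}\label{eq:g}
g_i(z)=\EE_{y_{>i}\sim\PP_{>i}(\cdot\mid x)}\,V^*_{h+1}(y_{<i},z,y_{>i}).
\end{equation}

\begin{lemma}\label{lem:event}
With probability at least $1-\delta/2$, the following hold in every episode, at every $x$ with positive counts, for all $h$, $i$ and $y_{<i}$:
\[
|\hat R-\bar R|\le\CB^R,\qquad
\KL(\hP_i\|\PP_i)\le\varepsilon_i^2,\qquad
|(\hP_i-\PP_i)g_i|\le2\alpha_i\sd_i(g_i)+\tfrac{16}3H\alpha_i^2 .
\]
\end{lemma}
\begin{proof}
The outcomes of one factor at successive visits to one scope value form an initial segment of an i.i.d.\ sequence. So a union bound over sample sizes $N\le T$ covers all episodes.

For the rewards, apply \eqref{eq:eb} to $r_i$ with $\ell=L_i^R$. The total failure probability is at most $\sum_i4TX_i^Re^{-L_i^R}=4\delta/18$. For the relative entropy, $N+1\le e^L$, so each of at most $nTSA$ events fails with probability at most $e^{|\mathcal S_i|L-4|\mathcal S_i|L}\le e^{-L}$. The total is at most $\delta/18$. For the last inequality, apply \eqref{eq:eb} to $g_i/H$ with $\ell=2L$. There are at most $nHS^2AT\le(nTSA)^2$ choices of $(h,x,i,y_{<i},N)$, so the total is at most $4\delta/18^2$. The three totals sum to less than $\delta/2$.
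\end{proof}

Call this event $\Lambda$. On $\Lambda$, any product of empirical factors is within relative entropy $\varepsilon^2$ of the corresponding true product. In particular, for $0\le f\le B$, the triangle inequality in $\ell^2$ gives
\begin{equation}\label{eq:transfer}
\sqrt{\hP f}=\Big\|\sqrt f\sqrt{\hP}\Big\|_2\le\sqrt{\PP f}+\sqrt B\,\Big\|\sqrt{\hP}-\sqrt{\PP}\Big\|_2\le\sqrt{\PP f}+\varepsilon\sqrt B .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Estimation Error Decomposition}

\begin{lemma}\label{lem:error}
On $\Lambda$, every known pair satisfies $|(\hP-\PP)V^*_{h+1}|\le\beta(V^*_{h+1})+\eta-H\rho$.
\end{lemma}
\begin{proof}
Replace the true factors by the empirical ones, one at a time:
\[
(\hP-\PP)V^*_{h+1}=\sum_{i=1}^n\big(\hP_{\le i}\PP_{>i}-\hP_{<i}\PP_{\ge i}\big)V^*_{h+1}
=\sum_{i=1}^n\hE\big[(\hP_i-\PP_i)g_i\big].
\]
Here $\hE$ averages over the prefix $y_{<i}$. Define $\hat g_i$ as in \eqref{eq:g} with $\hP_{>i}$ in place of $\PP_{>i}$. The total variation bound gives $\|g_i-\hat g_i\|_\infty\le H\varepsilon$, so $\sd_i(g_i)\le\sd_i(\hat g_i)+H\varepsilon$. Also $\hE[\sd_i(\hat g_i)^2]=\hat\sigma_i^2(V^*_{h+1})$ by definition. By Lemma~\ref{lem:event}, Jensen's inequality and $\alpha_i\le\varepsilon/2$, the $i$-th summand has absolute value at most
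\[
2\alpha_i\hat\sigma_i(V^*_{h+1})+2H\alpha_i\varepsilon+\tfrac{16}3H\alpha_i^2
\ \le\ 2\alpha_i\hat\sigma_i(V^*_{h+1})+6H\alpha_i\varepsilon-H\alpha_i^2 .
\]
Finally $\eta_i\ge6H\alpha_i\varepsilon$, because $\sum_j\sqrt{\varepsilon_j}\ge\varepsilon$, $\sum_j\phi_j\ge\varepsilon$ and $\phi_i\ge2\alpha_i$. Sum over $i$.
\end{proof}

\subsection{Optimism}

\begin{lemma}\label{lem:opt}
(Optimism) On $\Lambda$, we have $0\le D_h\le H$ for all $h$, and every known pair satisfies
\[
\oQ_h-Q_h^*\le\hP D_{h+1}+2\CB+2\sqrt{H\rho\,\hP D_{h+1}} .
\]
\end{lemma}
\begin{proof}
We use backward induction from $D_{H+1}=0$. Suppose $D=D_{h+1}$ takes values in $[0,H]$, so that $\hVar(D)\le H\hP D$. At a known pair, Lemma~\ref{lem:var} gives $\beta(V^*_{h+1})\le\beta(\oV_{h+1})+2\sqrt{H\rho\,\hP D}$. By Lemmas~\ref{lem:event} and~\ref{lem:error}, the error $\xi=\hat R+\hP V^*_{h+1}-Q_h^*$ therefore satisfies
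\[
|\xi|\le\CB+2\sqrt{H\rho\,\hP D}-H\rho .
\]
Now $\oQ_h=\min\{H,\ Q_h^*+\xi+\CB+\hP D\}$, which gives the stated upper bound. It also gives $\oQ_h\ge Q_h^*$, since
\[
\xi+\CB+\hP D\ge\Big(\sqrt{\hP D}-\sqrt{H\rho}\Big)^2\ge0 .
\]
At all other pairs $\oQ_h=H\ge Q_h^*$ by \eqref{eq:unknown}. Maximizing over actions yields $0\le D_h\le H$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}

\begin{proof}
We work on $\Lambda$. Backward induction shows that $0\le\uV_h\le\min\{\oV_h,H-h+1\}$, because $\uV_h(s)$ is either $0$ or at most $(\hat R+\hP\uV_{h+1})(x)$. Hence $0\le W_h\le H$. With Lemma~\ref{lem:opt} and $\lambda H\le1$, this gives $0\le\Psi_h\le3H$.

Since $\Delta_h(x)+D_h(s)=\oQ_h(x)-Q_h^*(x)\le H$, we always have $\Delta_h(x)+\Psi_h(s)\le3H$. We may thus assume $c(x)<3H$, and then $x$ is known by \eqref{eq:unknown}. Below, $D,W,\oV,\Psi$ without a subscript refer to step $h+1$, and $v=\hVar(\oV)$.

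\emph{Step 1: one backup under $\hP$.} We have
\begin{align*}
\Delta_h(x)+D_h(s)&\le\hP D+2\CB+2\sqrt{H\rho\,\hP D},\\
W_h(s)&\le\hP W+2\CB,\\
\oV_h(s)^2&\le\hP(\oV^2)-v+2H(1+\CB).
\end{align*}
The first line is Lemma~\ref{lem:opt}. The second is the difference of the two backups in Algorithm~\ref{alg}. The third follows from $\oV_h(s)-\hP\oV\le1+\CB$, $\ 0\le\oV_h(s)+\hP\oV\le2H$ and $(\hP\oV)^2=\hP(\oV^2)-v$. Add the lines with weights $1,1,\lambda$ and use $\lambda H\le1$ and $D\le\Psi$:
\begin{equation}\label{eq:sum}
\Delta_h(x)+\Psi_h(s)\le\hP\Psi+2\sqrt{H\rho\,\hP\Psi}-\lambda v+2\lambda H+6\CB .
\end{equation}

\emph{Step 2: the bonus.} Since $\varepsilon\le1$, we have $\sqrt{\varepsilon_j}+\varepsilon_j/\sqrt3\le2\sqrt\varepsilon$ and $\sum_j\phi_j\le\frac43\sqrt n\,\varepsilon$. Using $8\sqrt t\le2+8t$ and $\sqrt\rho\le\varepsilon/2$,
\[
\eta\le8\sqrt{H\rho}\,\sqrt{n^3H\varepsilon}+2nH\varepsilon^2\le2\sqrt{H\rho}+6n^3H^2\varepsilon^2 .
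\]
By Jensen's inequality, $u_i\le\hP(W^2)\le H\hP W\le H\hP\Psi$. Together with Lemma~\ref{lem:var},
\[
\CB\le\CB^R+2\sqrt{\rho v}+\sqrt{2nH\rho\,\hP\Psi}+2\sqrt{H\rho}+6n^3H^2\varepsilon^2 .
\]
So the right side of \eqref{eq:sum} is at most
\[
\Big[\hP\Psi+12\sqrt{nH\rho\,\hP\Psi}\Big]+\Big[12\sqrt{\rho v}-\lambda v\Big]+\Big[12\sqrt{H\rho}+2\lambda H\Big]+6\CB^R+36n^3H^2\varepsilon^2 .
\]

\emph{Step 3: the three brackets.} By the AM--GM inequality, the second bracket is at most $36\rho/\lambda$ for every value of $v$, and the third is at most $3\lambda H+36\rho/\lambda$. In the first we complete the square and apply \eqref{eq:transfer} with $B=3H$. It is at most
\[
\Big(\sqrt{\hP\Psi}+3\varepsilon\sqrt{nH}\Big)^2
\le\Big(\sqrt{\PP\Psi}+5\varepsilon\sqrt{nH}\Big)^2
\le\Big(1+\frac1H\Big)\PP\Psi+50nH^2\varepsilon^2 .
\]
The terms in $\varepsilon^2$ add up to at most $86n^3H^2\varepsilon^2\le344\rho/\lambda$. As $36+36+344=416$, the total is at most $(1+1/H)\PP\Psi+c(x)$.
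\end{proof}

\subsection{Summing the Costs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $G=X^PL\log T$ and choose the admissible value
\[
\lambda=\Big(\sqrt{HT/G}+n^3H^2\Gamma\Big)^{-1}.
\]
Let $c_k$ be the cost function of episode $k$, and let $Y_k=\sum_hc_k(x_{k,h})\in[0,3H^2]$. Let $\EE_k$ be the expectation given the earlier episodes and $s_{k,1}$. The functions $\pi_k$, $\Psi_h$ and $c_k$ are fixed under this conditioning.

\emph{From regret to expected cost.} The Bellman equation for $V^*$ telescopes to $V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})=\EE_k\sum_h\Delta_h(x_{k,h})$. Multiply the inequality of Lemma~\ref{lem:drift} by $(1+1/H)^{h-1}\in[1,e]$, average over the state at step $h$, and sum over $h$. The potentials telescope. Since $\Delta_h\ge0$, $\Psi_1\ge0$ and $\Psi_{H+1}=0$, on $\Lambda$ we get
\begin{equation}\label{eq:reg}
\regret(K)\le e\sum_k\EE_kY_k .
\end{equation}

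\emph{From expected cost to realized cost.} Because $e^{-t}\le1-t/2$ on $[0,1]$, we have $\EE_k\exp(-Y_k/(3H^2))\le\exp(-\EE_kY_k/(6H^2))$. Hence $\exp\big(\sum_k(\EE_kY_k-2Y_k)/(6H^2)\big)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:mart}
\sum_k\EE_kY_k\le2\sum_kY_k+6H^2\log(2/\delta).
\end{equation}

\emph{Counting visits.} Call a step \emph{early} if one of its counts $N_i,M_i$ is below $H$. A count grows by at most $H$ per episode, so there are at most $2H(X^P+\sum_iX_i^R)$ early steps. Each costs at most $3H$. If a step that is not early is the $t$-th visit to some scope value, the corresponding count is at least $\max\{H,t-H\}\ge t/2$. Summing over these steps, with Cauchy--Schwarz for the last bound,
\[
\sum\frac1{N_i}\le4X_i^P\log T,\qquad
\sum\frac1{M_i}\le4X_i^R\log T,\qquad
\sum\frac1{\sqrt{M_i}}\le3\sqrt{X_i^RT}.
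\]
In particular $\sum\rho\le4G$ over these steps. Since $\hat\sigma_{R,i}^2\le1$, there is an absolute constant $C'$ with
\[
\sum_kY_k\le C'\Bigg(\lambda HT+\frac G\lambda+\frac1m\sum_{i=1}^m\sqrt{X_i^RTL_i^R}+H^2X^P+H^2\sum_{i=1}^mX_i^RL_i^R\log T\Bigg).
\]
Our choice of $\lambda$ gives $\lambda HT+G/\lambda\le2\sqrt{HTG}+n^3H^2\Gamma G$. Moreover $X^P\le G$ and $\log(2/\delta)\le G$. Inequalities \eqref{eq:reg} and \eqref{eq:mart} hold together with probability at least $1-\delta$, and the theorem follows.
\end{proof}

\end{document}
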